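# The Time–Sample Tradeoff for Learning Geometric Patterns in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

### Abstract

*A geometric pattern with $k$ components in a fixed dimension $d$ can be learned from about $k\log n$ examples of $n$ points each, but efficient algorithms for this class use at least about $k^d\log n$. We show that this gap is inherent and determine how it closes as the running time grows. Under the Strongish Planted Clique Hypothesis for circuits, and for sufficiently large $n$, learning to error $\epsilon$ in time $n^t$ takes*

$$\Theta\!\left(\frac{k^d\log n}{t^{d-1}\,\epsilon}\right)$$

*examples, for every $t$ between a constant and $k$. The result holds for the $L_1$, $L_2$ and $L_\infty$ norms and places no restriction on the learner's hypotheses. For the unscaled Euclidean Hausdorff metric with $d\ge3$, it holds with $\lceil d/2\rceil$ in place of $d$. The lower bound comes from a converse to the usual reduction to Winnow: every efficient learner for patterns, agnostic or not, yields an equally good learner for disjunctions of $\Omega(k^d)$ variables.*

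## 1. Introduction

Suppose a robot is being trained to recognize a landmark. Each view is reduced to a set of at most $n$ points in $\mathbb{R}^d$, called a *bag*. The landmark is modeled by $k$ regions, called *components*. A view matches if all its points lie in components and no component is empty. Collecting a labeled view means moving the robot, so we would like to know how many views are needed, and how many can be saved by computing longer.

Goldberg et al. [13] and Goldman and Scott [15] gave learning algorithms for such patterns on the line. Goldman et al. [14] handled axis-parallel boxes on a grid of any constant dimension. Scott [21] extended their approach to real space and to other shapes. The last two algorithms apply Winnow to attributes that describe the components and the complement of their union. The complement is expensive. For boxes it contributes up to $(2k+1)^d$ relevant attributes, and for the other shapes the bound in [21] grows with the size of an auxiliary sample. Yet the VC-dimension is only $O(k\log(kn))$ for fixed $d$ [11, 21].

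Scott asked whether the attributes can be pruned. He also observed that running time polynomial in $d$ would give an algorithm for learning DNF. That observation says nothing about a fixed dimension. For instance, it leaves open an efficient learner that uses $2^{O(d)}k\log n$ examples.

Our main contribution is to determine the cost of the complement. Under a planted clique hypothesis, the number of examples needed in time $n^t$ is $\Theta(k^d\log n/(t^{d-1}\epsilon))$ (Theorem 4). The theorem applies when $t^d$ is at most a small multiple of $\log n$ and $k/\epsilon\le2^{\sqrt{\log n}}$. In particular, no polynomial-time learner can get by with $k^{d-\alpha}\,\mathrm{polylog}(n)$ examples for any $\alpha>0$. It follows that the mistake bound of Goldman et al. has the optimal order among polynomial-time algorithms. We also show that efficiently found hypotheses need $\Omega(k^d\log n)$ bits, which limits any pruning method. To our knowledge, no lower bound beyond the VC-dimension was previously known for these classes in fixed dimension when the hypothesis is unrestricted.

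Blumer et al. [6] raised the question of trading time for examples. Decatur et al. [10], Servedio [22] and Blanc et al. [5] proved such tradeoffs for classes constructed for the purpose. Daniely et al. [9] proved a polynomial gap for agnostically learning halfspaces over sparse vectors, and Berthet and Rigollet [4] used planted cliques to prove one for sparse principal component detection. Our gap occurs for a previously studied class with noiseless labels, and the bounds match up to constants at every sufficiently large polynomial running time.

We obtain the upper bound by combining Winnow with geometric cuttings [8, 18]. For the lower bound we hide about $k^d$ arbitrary strings in a table so that about $k$ short keys recover all of them. The keys then become gaps between components. The construction draws on three earlier ideas. Abram et al. [1] hid a two-dimensional table as a planted subgraph, and Bogdanov et al. [7] extended this to more dimensions using a hypergraph conjecture. Tuples of vertices are used in the graph products of Manurangsi et al. [17]. Two-input functions are composed along a tree in the synthesizers of Naor and Reingold [19]. Our construction composes planted tables so that the hidden vertices of one are the hidden entries of the next. This reaches every dimension from an assumption about ordinary graphs, and it gives the exact dependence on $t$ and $\log n$.

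The result also applies to multiple-instance learning. In our hard examples, a bag is negative exactly when it has a point outside a union of $k$ simple shapes. Sabato and Tishby [20] showed that, statistically, learning from bags costs only a factor logarithmic in their size. For efficient learners, our examples impose a further factor of $k^{d-1}$.

## 2. Learning Model, Winnow and Planted Cliques

Logarithms are base 2, and $[q]=\{1,\dots,q\}$. The dimension $d$ is fixed. Implicit constants may depend on $d$ and on the constants of the hardness assumption.

A *learner* receives $m$ labeled examples drawn independently from a distribution $\mathcal D$ and predicts the label of one more. Its *error* is the probability that this prediction is wrong. It has *guarantee* $\varphi$ for a class if its error is at most $\varphi(e)$ whenever some concept of the class has error at most $e$ on $\mathcal D$. It *learns to error $\epsilon$* if it has a guarantee with $\varphi(0)=\epsilon$. For example, a PAC algorithm whose error and failure probability are both $\epsilon/2$ learns to error $\epsilon$.

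When measuring time we assume that coordinates are rationals of at most $n$ bits. A learner *runs in time $S$* if a randomized Boolean circuit of size $S$ reads the examples and makes the prediction. This convention only strengthens the lower bounds. Our algorithm is uniform, and with exact arithmetic it works on arbitrary real inputs.

We use the following bound on Littlestone's algorithm Winnow.

**Theorem 1** ([2]; see also [21, Theorem 1]) *Suppose that a monotone disjunction of at most $K$ out of $N\ge2$ attributes makes $M$ errors on a sequence of examples. Then Winnow, with parameters that depend only on $N$, makes $O(KM+K\log N)$ mistakes on that sequence.*

Let $G(N,\frac12)$ be the uniformly random graph on $N$ vertices. Let $G(N,\frac12,\kappa)$ be obtained from it by placing a clique on $\kappa$ uniformly chosen vertices. A circuit *detects $\kappa$-cliques* if it accepts $G(N,\frac12,\kappa)$ with probability at least $2/3$ and $G(N,\frac12)$ with probability at most $1/3$.

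**Hypothesis 1** *There are $\delta\in(0,\frac12)$ and $\gamma>0$ such that, for all large $N$, no circuit of size $N^{\gamma\log N}$ detects $\lceil N^\delta\rceil$-cliques.*

This is the Strongish Planted Clique Hypothesis of Manurangsi et al. [17], stated for circuits and for all large $N$. It says that the known $N^{O(\log N)}$-time algorithms are optimal up to the constant in the exponent. It is supported by sum-of-squares lower bounds [3]. A circuit version with a smaller exponent is used in cryptography [12].

## 3. The Classes of Geometric Patterns

A *pattern* is a collection of at most $k$ components in $\mathbb R^d$. It labels a bag $P$ of at most $n$ points positive iff both of the following hold.

1. Each point of $P$ belongs to a component.
2. Each component contains a point of $P$.

In Scott's class $\mathcal F_{n,k,\ell}$, where $\ell\in\{1,2,\infty\}$, a component is a set
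$$\Big\{\mathbf p:\ \big\|\big((p_1-y_1)/a_1,\dots,(p_d-y_d)/a_d\big)\big\|_\ell\le1\Big\}$$
with its own center $\mathbf y$ and positive scales $\mathbf a$. In the classical class $\mathcal H_{n,k}$, the components are Euclidean unit balls. A concept of $\mathcal H_{n,k}$ thus consists of the bags within Hausdorff distance 1 of a set of at most $k$ points.

We assign each class an *exponent*:
$$r=d\ \text{ for }\mathcal F_{n,k,\ell}\ (d\ge2),\qquad r=\lceil d/2\rceil\ \text{ for }\mathcal H_{n,k}\ (d\ge3).$$
From now on $\mathcal F$ is any one of these classes and $r$ is its exponent. The lower bound uses only one geometric fact, that components can act as slabs of an $r$-dimensional grid (proof in the appendix).

**Lemma 1** *For every $G\ge2$ there is a polynomial-time computable map $\pi:\{0,\dots,G\}^r\to\mathbb Q^d$, with coordinates of $O(\log G)$ bits, that has the following property. For each $i\in[r]$ and each nonempty interval $I\subseteq\{0,\dots,G\}$, there is a component that contains $\pi(x)$ if and only if $x_i\in I$.*

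## 4. Our Algorithm for Learning Geometric Patterns

Fix an integer $1\le t\le k$. We let one attribute account for $t$ components. This increases the total number of attributes and decreases the number of relevant ones.

### 4.1. Creating the Attributes

We first express components through halfspaces, using a map $\psi:\mathbb R^d\to\mathbb R^D$.

- For $\ell\in\{1,\infty\}$, let $\psi$ be the identity. A component is an intersection of at most $2^d$ closed halfspaces, and $r=D$.
- For $\ell=2$, let $\psi(\mathbf p)=(\mathbf p,p_1^2,\dots,p_d^2)$. For $\mathcal H_{n,k}$, let $\psi(\mathbf p)=(\mathbf p,\|\mathbf p\|_2^2)$. In both cases a component is the preimage of a closed lower halfspace, and $r=\lfloor D/2\rfloor$.

By a *simplex* we mean a full-dimensional, possibly unbounded, intersection of at most $D+1$ closed halfspaces. Given $h\ge t$ hyperplanes in general position, call a simplex *light* if at most $t$ of them meet its interior. The cutting theorem [8] states that $O((h/t)^D)$ light simplices cover $\mathbb R^D$. The shallow cutting theorem [18] states that $O((h/t)^{\lfloor D/2\rfloor})$ light simplices cover the region above all the hyperplanes.

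Let $U\subset\mathbb R^d$ be finite. Let $\mathcal R$ be the family of subsets of $U$ that are cut out, after applying $\psi$, by intersections of at most $\max(2^d,D+1)$ closed halfspaces. The subsets cut out by one halfspace can be listed in polynomial time [6], so $\mathcal R$ can be too. For bags $P\subseteq U$ we use two kinds of attributes.

- For $R_0,\dots,R_t\in\mathcal R$: the bag $P$ meets $R_0\setminus(R_1\cup\dots\cup R_t)$.
- For $R_1,\dots,R_t\in\mathcal R$: the bag $P$ misses at least one $R_i$.

There are $(|U|+2)^{O(t)}$ attributes in all.

**Lemma 2** *For every $f\in\mathcal F$, the function $1-f$ agrees on all bags $P\subseteq U$ with a disjunction of $O((k/t)^r)$ attributes.*

**Proof:** Repeat components so that there are exactly $k$. They are defined by $h$ halfspaces, where $k\le h\le2^dk$. Enlarge and perturb these halfspaces slightly, without changing their intersections with $\psi(U)$, so that their boundaries are in general position and avoid $\psi(U)$.

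Call a point of $U$ *uncovered* if it lies in no component. By the appropriate cutting theorem, $O((k/t)^r)$ light simplices contain the images of all uncovered points. Take one such simplex $\Delta$, and let $U_\Delta=U\cap\psi^{-1}(\Delta)$. At most $t$ components have a bounding hyperplane that meets the interior of $\Delta$. Every other component contains all of $U_\Delta$ or none of it. If one of them contains all of $U_\Delta$, discard $\Delta$. Otherwise the uncovered points of $U_\Delta$ are those remaining after at most $t$ components are removed, and one attribute of the first kind tests whether $P$ contains such a point.

The disjunction of these attributes expresses the failure of criterion 1. The failure of criterion 2 is a disjunction of $\lceil k/t\rceil$ attributes of the second kind. $\square$

### 4.2. Making a Prediction

Let $U$ consist of all points of the $m$ training bags and of the bag to be classified. Build the attributes for $U$. Choose $i$ uniformly from $\{0,\dots,m\}$, run Winnow on the first $i$ examples, and use its current hypothesis to predict. This is the leave-one-out conversion of Helmbold and Warmuth [16].

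The set $U$ does not depend on the order of the $m+1$ examples. Exchanging examples $i+1$ and $m+1$ therefore shows that our error equals the expected number of mistakes Winnow makes on all $m+1$ examples, divided by $m+1$. A concept with error $e$ misclassifies $(m+1)e$ of these examples in expectation. Theorem 1 and Lemma 2 now give the following unconditional bound.

**Theorem 2** *For $1\le t\le k$ and $m,n\ge2$, there is a learner for $\mathcal F$ that uses $m$ examples, runs in time $(mn)^{O(t)}$, and has guarantee*
$$\varphi(e)=O\!\left(\Big(\frac kt\Big)^{r}e+\frac{k^r\log(mn)}{t^{r-1}\,m}\right).$$

## 5. Our Lower Bound for Learning Geometric Patterns

Section 4 turns a pattern into a disjunction of about $k^r$ attributes. An exact reduction in the other direction is impossible, because there are too few patterns. We give a reduction that an efficient learner cannot tell from an exact one. Sections 5.1 to 5.4 assume Hypothesis 1.

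### 5.1. Hiding a Matrix

A *test of size $S$* is an arbitrary probability distribution over Boolean circuits of size at most $S$. For a test $T$, let $T(x)$ denote the probability that it accepts $x$. Random data from any distribution may be built into a test.

Let $W$ be a bit matrix with rows indexed by $[g]\times\{0,1\}^\lambda$ and columns indexed by $[g']\times\{0,1\}^\lambda$. We say that $W$ *contains* $Y\in\{0,1\}^{g\times g'}$ if there are words $w_\alpha,w'_\beta\in\{0,1\}^\lambda$ such that
$$W[(\alpha,w_\alpha),(\beta,w'_\beta)]=Y_{\alpha\beta}\qquad\text{for all }\alpha\in[g],\ \beta\in[g'].$$
Put $\sigma=\min(\delta/4,\gamma/2)$ and $\eta=2^{-\sigma\lambda}$.

**Lemma 3** *Let $\lambda$ be sufficiently large and let $g,g'\le2^{\sigma\lambda}$. For every $Y$ and every test $T$ of size $2^{\sigma\lambda^2}$, there is a matrix $W^*$ containing $Y$ such that*
$$T(W^*)\ge\mathbb E\,T(W)-\eta,$$
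*where $W$ is uniformly random.*

**Proof:** Let $p=\mathbb E\,T(W)$, and suppose that $T(W^*)<p-\eta$ for every $W^*$ containing $Y$. Set
$$R=\lceil8/\eta^2\rceil,\qquad B=R(g+g')\le18\cdot2^{3\sigma\lambda},\qquad N=B\,2^\lambda.$$

Given a graph on $N$ vertices, divide its vertices into $B$ fixed parts of size $2^\lambda$. Divide the parts into $R$ groups, each with $g$ row parts and $g'$ column parts. Each group defines a matrix. Its entry at $((\alpha,w),(\beta,w'))$ is $Y_{\alpha\beta}$ if vertex $w$ of row part $\alpha$ is adjacent to vertex $w'$ of column part $\beta$, and is $1-Y_{\alpha\beta}$ otherwise. Run $T$ independently on the $R$ matrices. Accept the graph if the fraction of accepting runs is below $p-\eta/2$.

Under $G(N,\frac12)$ the matrices are independent and uniform. By Hoeffding's inequality we accept with probability at most $\exp(-R\eta^2/2)\le\exp(-4)$.

Under $G(N,\frac12,\lceil N^\delta\rceil)$, the clique misses some part with probability at most
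$$B\exp(-N^\delta/B)\le B\exp(-2^{\delta\lambda/4}/18)=o(1).$$
If the clique meets every part, then every matrix contains $Y$. In that case we reject with probability at most $\exp(-4)$.

The two error probabilities sum to less than $1/3$. By averaging, the same holds for some fixed choice of the $R$ circuits. The resulting circuit has size at most
$$R\,2^{\sigma\lambda^2}+2^{O(\lambda)}\le2^{\gamma\lambda^2}\le N^{\gamma\log N},$$
which contradicts Hypothesis 1. $\square$

### 5.2. Hiding an $r$-Dimensional Array

We first fix the parameters. Let $C$ be a large integer constant, and let $c>0$ be a constant that is small in terms of $C$. Assume that $t\ge1$ is an integer and that
$$2r\le k\le2^{\sqrt{\log n}},\qquad t^r\le c\log n.\tag{1}$$
Taking $c$ small forces $n$ to be large. Define
$$q=\lfloor k/r\rfloor-1\ \ge\ \frac{k}{3r},\qquad\tau=Ct.$$
Let $\lambda$ be the largest multiple of $\tau^{\lceil r/2\rceil}$ that does not exceed $\lambda_0=\sqrt{\tau\log n/(2r)}$. By (1) we have $\tau^r\le\log n/(2r)$. Hence $\tau^{\lceil r/2\rceil}\le\lambda_0$, and so $\lambda\ge\lambda_0/2$. For $s\in[r]$ define the integers
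$$b_s=\lambda^2/\tau^s,$$
and write $L=b_1$ and $b=b_r$. Then
$$\frac{\log n}{8r}\le L\le\frac{\log n}{2r},\qquad b=\frac{L}{\tau^{r-1}}=\Theta\!\left(\frac{\log n}{t^{r-1}}\right),\qquad q^r2^{rL}+q+1\le n.\tag{2}$$
Moreover $\lambda^2\ge Ct\log n/(8r)$. So for any prescribed constant $C'$, a large enough $C$ ensures that
$$2^{\sigma\lambda^2}\ge n^{C't},\qquad q^r\lambda\le2^{\sigma\lambda},\qquad r\eta\le2^{-\sqrt{\log n}}.\tag{3}$$

An *$s$-table* is a family $F=(F_j)_{j\in[q]^s}$ of functions
$$F_j:(\{0,1\}^L)^s\to\{0,1\}^{b_s},$$
given by listing all their values. It *realizes* an array $y=(y_j)_{j\in[q]^s}$ of $b_s$-bit strings if there are *keys* $a_i(u)\in\{0,1\}^L$, for $i\in[s]$ and $u\in[q]$, such that
$$F_j\big(a_1(j_1),\dots,a_s(j_s)\big)=y_j\qquad\text{for all }j\in[q]^s.$$
Thus $sq$ keys must account for $q^s$ strings.

We define a *random $s$-table* recursively. For $s=1$, every $F_j$ is the identity. For $s\ge2$, let
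$$s'=\lfloor s/2\rfloor,\quad s''=\lceil s/2\rceil,\quad v'=\lambda/\tau^{s'},\quad v''=\lambda/\tau^{s''}.$$
The numbers $v'$ and $v''$ are integers, and
$$b_{s'}=v'\lambda,\qquad b_{s''}=v''\lambda,\qquad b_s=v'v''.$$
So an output of an $s'$-table is a list of $v'$ words of $\lambda$ bits, and an output of an $s''$-table is a list of $v''$ such words. We produce one bit from each pair of words.

Independently draw a random $s'$-table $F'$, a random $s''$-table $F''$, and a uniform bit matrix $W$. The rows of $W$ are indexed by $([q]^{s'}\times[v'])\times\{0,1\}^\lambda$, and its columns by $([q]^{s''}\times[v''])\times\{0,1\}^\lambda$. The table $F=\langle W,F',F''\rangle$ is defined by
$$F_{(j',j'')}(x',x'')_{\alpha\beta}=W\Big[\big((j',\alpha),F'_{j'}(x')_\alpha\big),\ \big((j'',\beta),F''_{j''}(x'')_\beta\big)\Big].\tag{4}$$
On the right, the subscripts $\alpha\in[v']$ and $\beta\in[v'']$ select words.

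By (2) and $\lambda\le L$, all these objects have size $n^{O(1)}$. Hence $F$ can be computed from $(W,F',F'')$ by a circuit of size at most some $\Gamma=n^{O(1)}$, whose exponent does not depend on $C$.

**Lemma 4** *Let $s\in[r]$ and let $F$ be a random $s$-table. For every array $y$ and every test $T$ of size $2^{\sigma\lambda^2}-s\Gamma$, there is an $s$-table $F^*$ realizing $y$ such that*
$$T(F^*)\ge\mathbb E\,T(F)-(s-1)\eta.$$

**Proof:** We use induction on $s$. For $s=1$, the identity table realizes $y$ with the keys $a_1(j)=y_j$.

Let $s\ge2$. Write $y$ as the bit matrix
$$Y_{(j',\alpha),(j'',\beta)}=(y_{(j',j'')})_{\alpha\beta}.$$
By (3), it has at most $2^{\sigma\lambda}$ rows and at most $2^{\sigma\lambda}$ columns. Regard $T(\langle W,F',F''\rangle)$ as a test of $W$, with the random tables $F'$ and $F''$ built in. Lemma 3 gives a matrix $W^*$ containing $Y$ such that
$$\mathbb E\,T(\langle W^*,F',F''\rangle)\ge\mathbb E\,T(F)-\eta.$$

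Let $w_{(j',\alpha)}$ and $w'_{(j'',\beta)}$ be words witnessing that $W^*$ contains $Y$. These words form the arrays to be hidden next:
$$y'_{j'}=(w_{(j',\alpha)})_{\alpha\in[v']}\in\{0,1\}^{b_{s'}},\qquad y''_{j''}=(w'_{(j'',\beta)})_{\beta\in[v'']}\in\{0,1\}^{b_{s''}}.$$

Now regard $T(\langle W^*,F',F''\rangle)$ as a test of $F'$. Its size exceeds that of $T$ by at most $\Gamma$, and $s'\le s-1$. By induction we can replace $F'$ with a fixed table $F'^*$ realizing $y'$, losing at most $(s'-1)\eta$ in acceptance probability. In the same way we then replace $F''$ with a fixed table $F''^*$ realizing $y''$, losing at most $(s''-1)\eta$.

The total loss is at most $(s-1)\eta$. By (4), the table $F^*=\langle W^*,F'^*,F''^*\rangle$ realizes $y$, using the keys of $F'^*$ together with those of $F''^*$. $\square$

### 5.3. Turning Disjunctions into Patterns

Consider $q^r$ blocks of $2^b$ Boolean variables each. We write an instance as the set $X\subseteq[q]^r\times\{0,1\}^b$ of variables that equal 1. An array $y$ selects one variable from each block and defines the *block disjunction*
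$$\mathrm{OR}_y(X)=1\iff(j,y_j)\in X\text{ for some }j\in[q]^r.$$
By copying an instance into every block, this class can express any monotone disjunction of between 1 and $q^r$ variables out of $2^b$.

Apply Lemma 1 with $G=q(2^L+1)$. Call the $q+1$ multiples of $2^L+1$ in $\{0,\dots,G\}$ *separators*. Identify $\{0,1\}^L$ with $[2^L]$. Each remaining value can then be written uniquely as
$$z(u,a)=(u-1)(2^L+1)+a,\qquad u\in[q],\ a\in\{0,1\}^L.$$
For a separator $z$, call the point $\pi(z,\dots,z)$ an *anchor*. Given an $r$-table $F$ and an instance $X$, let the bag $P_F(X)$ consist of all the anchors together with the points
$$\pi\big(z(j_1,x_1),\dots,z(j_r,x_r)\big)\qquad\text{for all }(j,x)\text{ with }(j,F_j(x))\in X.\tag{5}$$
By (2), this bag has at most $n$ points.

**Lemma 5** *If $F$ realizes $y$, then some $f\in\mathcal F$ satisfies $f(P_F(X))=1-\mathrm{OR}_y(X)$ for every $X$.*

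**Proof:** Let $a_i(u)$ be the keys. For each axis $i$, delete the $q$ values $z(u,a_i(u))$ from $\{0,\dots,G\}$. This leaves $q+1$ intervals, each containing one separator. For each of them, take the component that Lemma 1 provides on axis $i$. These $r(q+1)\le k$ components define $f$.

Every component contains an anchor, so criterion 2 always holds. Every anchor lies in a component. The point (5) lies in no component exactly when all $r$ of its grid coordinates were deleted, that is, when $x_i=a_i(j_i)$ for all $i$. For this $x$ we have $F_j(x)=y_j$. So criterion 1 fails exactly when $(j,y_j)\in X$ for some $j$. $\square$

Given a learner $A$ for $\mathcal F$, we define a learner $A'$ for block disjunctions. It draws one random $r$-table $F$, replaces each instance $X$ with $P_F(X)$, and complements the labels. It then runs $A$ and complements the prediction. The random table need not realize the target array, so the examples given to $A$ need not be close to any pattern. Nevertheless, $A'$ performs almost as well as $A$.

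**Theorem 3** *Assume Hypothesis 1 and (1). Suppose that $A$ uses $m$ examples, runs in time $n^t$, and has guarantee $\varphi$ for $\mathcal F$. Then $A'$ uses $m$ examples, runs in time $n^{O(t)}$, and has guarantee $\varphi+2^{-\sqrt{\log n}}$ for block disjunctions.*

**Proof:** The time bound holds because $m\le n^t$ and each bag can be built in time $n^{O(1)}$.

Suppose $\mathrm{OR}_y$ has error at most $e$ on $\mathcal D$. Define a test $T$ whose input is an $r$-table. It has $m+1$ examples from $\mathcal D$ and the coins of $A$ built in. It runs $A'$ with the given table, and it accepts iff the prediction is wrong. Thus the error of $A'$ is $\mathbb E\,T(F)$.

The size of $T$ is $n^{O(t)}$, with an implicit constant independent of $C$. By (3), Lemma 4 applies. It gives a table $F^*$ realizing $y$ such that
$$\mathbb E\,T(F)\le T(F^*)+2^{-\sqrt{\log n}}.$$
With the fixed table $F^*$, the learner $A$ receives independent examples from a single distribution. By Lemma 5, some pattern has error at most $e$ on that distribution. Hence $T(F^*)\le\varphi(e)$. $\square$

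### 5.4. The Tradeoff

It remains to count the examples needed for block disjunctions. For $j\in[q]^r$ and $\beta\in[b]$, let
$$X_{j,\beta}=\{(j,w):\ w\in\{0,1\}^b\text{ and bit }\beta\text{ of }w\text{ is }1\}.$$
Then $\mathrm{OR}_y(X_{j,\beta})$ is bit $\beta$ of $y_j$. For a uniformly random $y$, these
$$V=q^rb=\Theta\!\left(k^r\log n/t^{r-1}\right)$$
instances therefore have independent, uniformly random labels.

**Theorem 4** *Assume Hypothesis 1. There are constants $t_0$ and $c>0$ for which the following holds. Let $t$ be an integer, and suppose that*
$$t_0\le t\le k,\qquad t^r\le c\log n,\qquad\epsilon\le\tfrac18,\qquad k/\epsilon\le2^{\sqrt{\log n}}.$$
*Then the least number of examples with which $\mathcal F$ can be learned to error $\epsilon$ in time $n^t$ is*
$$\Theta\!\left(\frac{k^r\log n}{t^{r-1}\,\epsilon}\right).$$

**Proof:** For the upper bound, apply Theorem 2 with parameter $\lfloor t/t_0\rfloor$. Let $m$ be a sufficiently large constant times the displayed quantity. Since $n$ is large, $m\le n$. The error is then at most $\epsilon$. The time is $n^{O(t/t_0)}$, which is at most $n^t$ when $t_0$ is large.

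For the lower bound, take $t_0\ge2r$, so that (1) holds. Suppose $A$ learns $\mathcal F$ to error $\epsilon$ from $m$ examples in time $n^t$. By Theorem 3, $A'$ learns block disjunctions to error $2\epsilon$.

Give each instance $X_{j,\beta}$ probability $8\epsilon/V$, and give the empty instance the remaining probability. Choose $y$ uniformly at random. The table used by $A'$ is independent of $y$. So if the instance to be classified is an $X_{j,\beta}$ that did not appear in training, then $A'$ errs with probability $1/2$. Therefore
$$2\epsilon\ \ge\ \frac12\cdot8\epsilon\Big(1-\frac{8\epsilon}V\Big)^m\ \ge\ 4\epsilon\Big(1-\frac{8\epsilon m}{V}\Big).$$
This gives $m\ge V/(16\epsilon)$. $\square$

The same argument bounds mistakes and hypothesis size.

**Corollary 1** *Assume Hypothesis 1. Let $t$ be a constant, let $n$ be large, and let $2r\le k\le2^{\sqrt{\log n}}$.*

*(a) An on-line learner for $\mathcal F$ that spends time $n^t$ per trial has mistake bound $\Omega(k^r\log n/t^{r-1})$. For $\mathcal F_{n,k,\ell}$ this holds even when all points come from $\{0,\dots,n\}^d$.*

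*(b) Suppose a learner for $\mathcal F$ runs in time $n^t$, learns to error $1/4$, and bases its prediction only on the new bag and a hypothesis of $H$ bits computed from the training examples. Then $H=\Omega(k^r\log n/t^{r-1})$, however many examples it reads.*

**Proof:** (a) Let the mistake bound be $M$. We may assume that $8M\le n$. Running the learner on a random prefix of $8M$ examples, as in Section 4.2, gives error at most $1/8$ in time $n^{O(t)}$. The lower bound in the proof of Theorem 4 used only (1) and $2^{-\sqrt{\log n}}\le\epsilon\le1/8$, so it applies. For $\mathcal F_{n,k,\ell}$ the map $\pi$ is the identity and $G\le n$, so the proof uses only bags in the stated grid.

(b) Use the uniform distribution on the $V$ instances and a uniformly random $y$. By Theorem 3, the bits of $y$ can be predicted from $F$ and the hypothesis with average error at most $1/3$. Let $h_2$ denote the binary entropy function. By Fano's inequality and the concavity of $h_2$, the entropy of $y$ given $F$ and the hypothesis is at most $Vh_2(1/3)$. Given $F$ alone, it is $V$. Hence $H\ge(1-h_2(1/3))V$. $\square$

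On the grid in part (a), the algorithm of Goldman et al. [14] makes $O(k^d\log n)$ mistakes, so its order of growth is optimal. In part (b), the target patterns themselves are specified by only $O(k\log n)$ bits.

### 5.5. Bags of Polynomial Size

Theorem 4 requires $n$ to be at least quasi-polynomial in $k$. In the plane, the ordinary planted clique conjecture already gives a quadratic lower bound when $n$ is polynomial in $k$. We state this for general $r$, defining detection in uniformly random $r$-uniform hypergraphs as in Section 2. The graph case $r=2$ covers $\mathcal F_{n,k,\ell}$ in the plane and $\mathcal H_{n,k}$ in dimensions 3 and 4.

**Theorem 5** *Suppose there is a $\delta\in(0,\frac12)$ such that, for every constant $a$ and all large $N$, no circuit of size $N^a$ detects $\lceil N^\delta\rceil$-cliques in random $r$-uniform hypergraphs. Let $n$ be large, $k\ge2r$, $\epsilon\le1/8$ and $k/\epsilon\le n^{\delta/(9r)}$. Then learning $\mathcal F$ to error $\epsilon$ in polynomial time requires $\Omega(k^r/\epsilon)$ examples.*

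**Proof:** Keep $q$ as before. Set $L=\lfloor\log n/(2r)\rfloor$, $b=1$ and $\eta=2^{-\delta L/4}$. Then $q\le2^{\delta L/4}$ and $\eta\le\epsilon$, and the bags $P_F(X)$ have at most $n$ points. Let the random table $F$ now have independent uniform entries.

We claim that for every $y$ and every test $T$ of size $n^{O(1)}$, some table $F^*$ realizing $y$ has $T(F^*)\ge\mathbb E\,T(F)-\eta$. Suppose not. Take $R=\lceil8/\eta^2\rceil$ and a hypergraph on $N=Rrq\,2^L$ vertices. Divide the vertices into $R$ groups, each having $rq$ parts of size $2^L$ indexed by $[r]\times[q]$. In each group, define a table by setting $F_j(x)=y_j$ iff the vertices $x_i$ of the parts $(i,j_i)$ form a hyperedge.

Without a planted clique, the $R$ tables are independent and uniform. A planted clique meets all $O(2^{3\delta L/4})$ parts with probability $1-o(1)$, and in that case every table realizes $y$. The threshold test from Lemma 3 therefore detects the clique. Its size is $n^{O(1)}=N^{O(1)}$, a contradiction.

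The claim replaces Lemma 4 in the proof of Theorem 3, with additive loss $\eta$. The counting argument of Theorem 4, with $V=q^r$, then gives $m\ge q^r/(16\epsilon)$. $\square$

## 6. Concluding Remarks

We have determined, under a planted clique hypothesis, how many examples are needed to learn geometric patterns in a given amount of time. With unlimited time, the cost is governed by the number of components. In polynomial time, it is governed by the number of cells needed to describe their complement. Between these extremes, raising the exponent of the running time by a factor $t$ saves a factor $\Theta(t^{r-1})$ in examples.

Corollary 1(b) limits the pruning proposed by Scott [21]. Statistical queries can be simulated from examples, so the bound applies to pruning based on them as well. Any efficient procedure must, in the worst case, leave a hypothesis of $\Omega(k^d\log n)$ bits.

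Theorem 3 preserves the whole agnostic guarantee. Any improvement of the factor that multiplies $e$ in Theorem 2 would therefore carry over to disjunctions of $\Omega(k^r)$ variables. We have not determined the best such factor.

The range of Theorem 4 leaves two further questions. We do not know whether the tradeoff stays tight when $t^r$ is much larger than $\log n$. We also do not know the right exponent of $k$ for bags of constant size, since our construction hides each informative point among many others.

## Appendix

**Proof of Lemma 1:** Let $I=\{u,\dots,v\}$ and $\mu=(u+v)/2$.

*The classes $\mathcal F_{n,k,\ell}$.* Let $\pi$ be the identity. On axis $i$, give the component center $\mu$ and scale $(v-u+1)/2$. On every other axis, give it center $0$ and scale $dG(G+1)$.

If $x_i\notin I$, the $i$th scaled coordinate exceeds 1 in absolute value, so all three norms exceed 1. If $x_i\in I$, the scaled $L_1$ norm is at most
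$$\frac{v-u}{v-u+1}+\frac{d-1}{d(G+1)}\le1,$$
so all three norms are at most 1.

*The class $\mathcal H_{n,k}$.* For a small $\theta>0$, let
$$\pi(x)=\Big(\theta^2x_1,\ \theta^2x_2,\ \tfrac12\theta^4(x_1^2-x_2^2),\ \ \theta^3x_3,\ \theta^3x_3^2,\ \dots,\ \theta^3x_r,\ \theta^3x_r^2\Big).$$
This uses $2r-1\le d$ coordinates, and any remaining coordinate is zero. For the rest of the proof, $O(\cdot)$ hides factors polynomial in $G$. We have
$$\|\pi(x)\|^2=\theta^4(x_1^2+x_2^2)+O(\theta^6).$$
Define $g$ and $\nu$ by
$$g(z)=(z-u+\tfrac12)(z-v-\tfrac12)=z^2-2\mu z+\nu.$$
For an integer $z$ we have $|g(z)|\ge1/4$, and $g(z)<0$ iff $z\in I$. The unit ball with center $\mathbf y$ contains $\pi(x)$ iff
$$E=\|\pi(x)\|^2-2\langle\pi(x),\mathbf y\rangle+\|\mathbf y\|^2-1\le0.$$
We choose $\mathbf y$ according to the axis.

1. For $i=1$, take $\mathbf y=(2\mu\theta^2,0,-\rho,0,\dots,0)$, where $\rho>0$ is chosen so that $\|\mathbf y\|^2=1+2\nu\theta^4$. Then $\rho=1+O(\theta^4)$, and
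$$E=\theta^4\big(x_1^2+x_2^2-4\mu x_1+(x_1^2-x_2^2)+2\nu\big)+O(\theta^6)=2\theta^4g(x_1)+O(\theta^6).$$

2. For $i=2$, take $\mathbf y=(0,2\mu\theta^2,\rho,0,\dots,0)$ with the same $\rho$. The same calculation gives $E=2\theta^4g(x_2)+O(\theta^6)$.

3. For $i\ge3$, let $\omega=\sqrt{4\mu^2+1}$ and $\rho=\sqrt{1+2\nu\theta^3/\omega}=1+O(\theta^3)$. Let $\mathbf y$ equal $(\rho/\omega)(2\mu,-1)$ on the two coordinates that hold $(\theta^3x_i,\theta^3x_i^2)$, and zero elsewhere. Then
$$E=\frac{2\rho\theta^3}{\omega}(x_i^2-2\mu x_i)+\frac{2\nu\theta^3}{\omega}+O(\theta^4)=\frac{2\theta^3}{\omega}\,g(x_i)+O(\theta^4).$$

Take $\theta=G^{-a}$ for a sufficiently large integer constant $a$. In each case $E$ then has the same sign as $g(x_i)$, as required. $\square$
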